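# Limit Laws for the Error of Exact Regularization at a Regular Free Boundary

Claude

*Autonomous unpublished manuscript*

**Abstract.** We find the leading term of the error in the exact regularization algorithm of Fernández-Cara and Moreno, for a semilinear Dirichlet problem whose nonlinearity is the sum of a nondecreasing Lipschitz function and a jump. Suppose that the iterates $u_k$ approach from one side a strictly stable solution $u$ with a regular interior free boundary. Then $k(u_k-u)/\lambda$ converges to $\pm w$, where $\lambda$ is the regularization parameter and $w$ depends neither on $\lambda$ nor on the starting point. The function $w$ solves an explicit nonlinear problem with a source on the free boundary, and it is the sharp asymptotic bound for all sequences of iterates converging to $u$. For the Heaviside nonlinearity we also treat one-sided approach to a neutrally stable solution; at a quadratic fold the error has order $k^{-1/3}$, with an explicit constant. Finally, we verify the hypotheses of the first result for the nontrivial maximal solutions of a planar vortex problem, at almost every speed.

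**1. Introduction.** In this paper we compute the error of the exact regularization method of E. Fernández-Cara and C. Moreno [7], to leading order, for elliptic problems whose nonlinearity has a jump.

Such a problem reads

$$-\Delta u\in\gamma(x,u)\equiv h(x,u)+H(u-\zeta(x))\ \text{ in }\Omega,\qquad u=0\ \text{ on }\partial\Omega,\tag{1.1}$$

where $h$ is Lipschitz-continuous and nondecreasing in $u$, and $H$ is the maximal monotone Heaviside graph. With $\gamma_\lambda$ the Yosida approximation of $\gamma$, Algorithm 1 of [7] becomes

$$-\Delta u_{k+1}=p_k,\qquad p_{k+1}=\gamma_\lambda(x,u_{k+1}+\lambda p_k).\tag{1.2}$$

For every $\lambda>0$, its fixed points are exactly the solutions of (1.1). Convergence of subsequences is proved in [7] under a growth condition. It is also noted there that (1.2) is monotone for suitable $p_0$, like the scheme of H. Amann [1] and D. Sattinger [15], and that increasing $\lambda$ then slows it down. We ask what this slowing down amounts to. Does the rescaled error have a limit, and which equation does the limit solve?

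The scale is easily guessed. For $h=0$, with $\Pi$ the projection onto $[0,1]$, one has

$$p_{k+1}=\Pi\big(p_k+(u_{k+1}-\zeta)/\lambda\big).\tag{1.3}$$

A point at distance $d$ from the free boundary $\Gamma=\{u=\zeta\}$ needs about $\lambda/d$ steps to change phase, so a transition layer of width about $\lambda/k$ is present at step $k$. However, the potential created by this layer moves it by an amount comparable to its width. For this reason the limit is not given by a linearization.

Assume that $\Gamma\subset\Omega$, that $\nabla(u-\zeta)\neq0$ on $\Gamma$, that $b=\partial_sh(x,u)$ exists a.e., and that $u$ is strictly stable. We prove that, whenever the iterates approach $u$ from above,

$$\frac k\lambda\,(u_k-u)\to w\quad\text{uniformly and in }H^1_0(\Omega),\tag{1.4}$$

where $w$ is the unique positive solution of

$$-\Delta w=b\,w+\frac{F(w)}{|\nabla(u-\zeta)|}\,\delta_\Gamma\ \text{ in }\Omega,\qquad w=0\ \text{ on }\partial\Omega.\tag{1.5}$$

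Here $\delta_\Gamma$ is the surface measure on $\Gamma$, and $F$ is a universal function:

$$F(w)=\tfrac12y^2,\qquad\text{where } y>0\ \text{ solves }\ y-w\log(1+y/w)=1.\tag{1.6}$$

From below the limit is $-w$. Every sequence of iterates converging to $u$, ordered or not, satisfies $|u_k-u|\le\lambda(w+o(1))/k$.

For $h=0$ and $\Gamma$ as above, the only other solutions that can be approached from one side are the neutrally stable ones. Such a solution lies on a curve of solutions of the problems with threshold $\zeta-c(s)$. We show that the amplitude of the error then follows the equation

$$z'=-\frac{9}{8\lambda}\,c(z)^2 .\tag{1.7}$$

Thus the error can be read off the bifurcation diagram.

Earlier work on rates is of two kinds. First, (1.3) is a gradient projection method for a concave functional. For convex problems, power-type estimates for this method are due to J. C. Dunn [6] and, at bang-bang solutions and with a proof of sharpness, to J. Preininger and P. T. Vuong [14]. Related Bregman iterations are treated in [13] and [11], the latter with ordered starting points, and nonconvex rates can be derived from Łojasiewicz inequalities [2]. Second, for $\lambda=0$ one obtains a thresholding scheme, whose volume-constrained versions are studied in [10], [4], [8]. The rates in these papers are bounds on a norm or on the cost. To our knowledge, neither a limit of the rescaled error nor an equation such as (1.5) has been obtained before.

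Our results concern the iteration before any discretization in space. We do not determine whether a limit exists for iterates that are never ordered with respect to the solution, and we do not treat the constrained Algorithm 2 of [7].

Section 2 contains the hypotheses and some preliminaries. The strictly stable case is solved in Section 3 and the neutral case in Section 4. In Section 5 we check the hypotheses for a planar vortex problem, and in Section 6 we compute all the constants in a disc.

**2. Regular Solutions and Thin Layers.** Let $\Omega\subset\mathbf R^N$, $N\ge2$, be a bounded connected open set with smooth boundary. We write $S$ for the inverse of $-\Delta$ with homogeneous Dirichlet conditions and $G(x,y)>0$ for its kernel. Recall that $S$ maps $L^r(\Omega)$ continuously into $C^1(\overline\Omega)$ for $r>N$.

The graph $H$ equals $0$ on $(-\infty,0)$, $[0,1]$ at $0$, and $1$ on $(0,\infty)$. A jump of another height reduces to this one by a scaling that leaves $\lambda$ unchanged. We assume:

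(H.1) $\zeta\in C^1(\overline\Omega)$, $h$ is measurable in $x$, $h(\cdot,0)$ is bounded, and $0\le h(x,s)-h(x,s')\le L(s-s')$ for $s\ge s'$.

By the definition of $\gamma_\lambda$, the iteration (1.2) takes the following form.

ALGORITHM ($\lambda>0$ is fixed).

(a) Start from a bounded measurable function $p_0$.

(b) For $k\ge0$, set

$$u_{k+1}=Sp_k,\qquad p_{k+1}\in\gamma\big(x,\,u_{k+1}+\lambda(p_k-p_{k+1})\big).\tag{2.1}$$

Since $\gamma_\lambda$ is nondecreasing, the map $p_k\mapsto p_{k+1}$ preserves order.

Let $u=Sp$, with $p$ bounded, solve (1.1), and put $f=u-\zeta$. We call $u$ *regular* if:

(H.2) $\Gamma=\{x\in\overline\Omega;\ f(x)=0\}$ is a nonempty subset of $\Omega$, and $\nabla f\ne0$ on $\Gamma$;

(H.3) for a.e. $x$, the function $h(x,\cdot)$ has a derivative $b(x)$ at $u(x)$.

We then take $p=h(x,u)+1_{\{f>0\}}$ at every point. The iterates *approach $u$ from above* if $u_k\to u$ uniformly and, for some $j$, one has $p_j\ge p$ a.e. with strict inequality on a set of positive measure. Approach from below is defined likewise.

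Set $\rho=\delta_\Gamma/|\nabla f|$ and

$$T\psi=S(b\psi+\psi\rho),\qquad\psi\in C(\overline\Omega).\tag{2.2}$$

Let $\mu$ be the spectral radius of this positive operator. We call $u$ *strictly stable* if $\mu<1$ and *neutrally stable* if $\mu=1$. Strict stability means that $\int_\Omega(|\nabla v|^2-bv^2)\,dx-\int_\Gamma v^2d\rho$ is positive definite on $H_0^1(\Omega)$.

Following a smooth vector field transversal to $\Gamma$, one obtains, for small $\delta>0$, a $C^1$ diffeomorphism $X$ of $\Gamma\times[-\delta,\delta]$ onto the *tube* $\{|f|\le\delta\}$ such that

$$X(\sigma,0)=\sigma,\qquad f(X(\sigma,t))=t,\qquad dx=J(\sigma,t)\,d\rho(\sigma)\,dt.\tag{2.3}$$

Here $J$ is continuous and $J(\sigma,0)=1$. We use $(\sigma,t)$ as coordinates in the tube.

The kernel $G(x,y)$ is bounded by $C|x-y|^{2-N}$, or by $C(1+|\log|x-y||)$ if $N=2$, and $X$ is bi-Lipschitz. Hence the functions $\sigma\mapsto G(x,X(\sigma,\eta(\sigma)))$ are uniformly integrable on $\Gamma$, for $x\in\overline\Omega$ and $|\eta|\le\delta$. By Vitali's theorem,

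$$G\big(x_k,X(\cdot,\eta_k(\cdot))\big)\to G(x,\cdot)\ \text{ in }L^1(\rho)\quad\text{if }x_k\to x\text{ and }\eta_k\to0\text{ in }C(\Gamma).\tag{2.4}$$

In particular, $\psi\mapsto S(\psi\rho)$ is compact from $L^\infty(\rho)$ into $C(\overline\Omega)$, and $T$ is compact.

LEMMA 2.5. *Let $0<\varepsilon_k\to0$ and let $\eta_k\to0$ in $C(\Gamma)$. Let $m_k$ be uniformly bounded functions vanishing outside the layers $|t+\eta_k(\sigma)|\le C\varepsilon_k$. Assume that*

$$m_k\big(X(\sigma,-\eta_k(\sigma)-\varepsilon_k\xi)\big)\to m(\sigma,\xi)\quad\text{for a.e. }(\sigma,\xi),$$

*and set $\bar m=\int m\,d\xi$. Then $m_k/\varepsilon_k\to\bar m\rho$ weakly as measures, and $Sm_k/\varepsilon_k\to S(\bar m\rho)$ uniformly.*

*Proof.* Let $x_k\to x$. By (2.3), $Sm_k(x_k)/\varepsilon_k$ is the integral of $G(x_k,\cdot)\,m_kJ$, evaluated at $t=-\eta_k(\sigma)-\varepsilon_k\xi$, with respect to $d\rho\,d\xi$ on $\Gamma\times[-C,C]$. By (2.4) and dominated convergence, it tends to $S(\bar m\rho)(x)$. This gives uniform convergence. For weak convergence, replace $G(x_k,\cdot)$ by a continuous function. $\square$

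The profile of the layer is defined, for $w>0$, by

$$P(\xi,w)=\big(1-D(\xi,w)\big)_+,\qquad D(\xi,w)=\begin{cases}0,&\xi\le w,\\ \xi-w-w\log(\xi/w),&\xi>w.\end{cases}\tag{2.6}$$

If $D(w+y,w)=1$, an integration by parts gives

$$\int_0^\infty P(\xi,w)\,d\xi=\int_w^{w+y}(\xi-w)\,d\xi=F(w),$$

with $F$ as in (1.6). For $\xi>0$, the function $D$ is nonincreasing in $w$, at most $\xi$, and homogeneous of degree one in $(\xi,w)$. The last property gives $F(w)/w=\int_0^\infty(1-wD(\xi,1))_+\,d\xi$. Therefore

$$F\text{ is continuous and nondecreasing},\quad F\ge\tfrac12,\quad F(w)/w\text{ decreases strictly to }1.\tag{2.7}$$

**3. The Strictly Stable Case.** Let $\mathcal P$ be the set of those $\psi\in C(\overline\Omega)$ which are positive on $\Gamma$, and define

$$\mathcal N(\psi)=S\big(b\psi+F(\psi)\rho\big),\qquad\psi\in\mathcal P.\tag{3.1}$$

This operator preserves order, and (1.5) reads $w=\mathcal N(w)$.

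THEOREM 3.2. *Assume* (H.1), *and let $u$ be a regular solution with $\mu<1$.*

(i) *Problem* (1.5) *has exactly one solution $w\in C(\overline\Omega)\cap H^1_0(\Omega)$ which is positive in $\Omega$.*

(ii) *If $u_k\to u$ uniformly, then $|u_k-u|\le\lambda(w+o(1))/k$ uniformly in $\Omega$, and $|p_k-p|_{L^1}=O(1/k)$.*

(iii) *There are sequences of iterates approaching $u$ from above. For each of them* (1.4) *holds,*

$$\frac k\lambda(p_k-p)\to bw+F(w)\rho\quad\text{weakly as measures},$$

*and $p_k-h(\cdot,u)$, evaluated at $X(\sigma,-\lambda\xi/k)$, tends to $P(\xi,w(\sigma))$ for all $\sigma\in\Gamma$ and $\xi\in\mathbf R$. For iterates approaching $u$ from below, the first two limits hold with the opposite sign.*

For the proof, we separate the pointwise part of (2.1) from the elliptic part. Put $\beta(x,y)=\gamma(x,u(x)+y)-p(x)$, so that $0\in\beta(x,0)$. Given continuous functions $g_k$ and a bounded initial value, the *response* to the *input* $\{g_k\}$ is the sequence defined by

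$$q_{k+1}\in\beta(x,y_k),\qquad y_k=g_k+\lambda(q_k-q_{k+1}).\tag{3.3}$$

The value $q_{k+1}(x)$ is a nondecreasing function of $q_k(x)$ and $g_k(x)$. The errors $e_k=p_k-p$ are the response to their own potentials $v_k=Se_k=u_{k+1}-u$.

Write $\pi_k=q_k+1_{\{f>0\}}$ and $d_k=(f+g_k)/\lambda$. Then

$$\min\{1-Lf_+,\ \pi_k+d_k\}\le\pi_{k+1}\le\max\{Lf_-,\ \pi_k+d_k\},\tag{3.4}$$

where $f_\pm=\max(\pm f,0)$. Indeed, $\pi_{k+1}=\pi_k+d_k-(f+y_k)/\lambda$, which is at least $\pi_k+d_k$ when $f+y_k\le0$. When $f+y_k>0$, one has $\pi_{k+1}=1+h(x,u+y_k)-h(x,u)\ge1-Lf_+$. The second inequality is proved in the same way.

We need two lemmas, which are proved after the theorem. Neither assumes $\mu<1$.

LEMMA 3.5. *The response to a uniformly bounded input is uniformly bounded. If $|q_i|\le M$ and $|g_j|\le\varepsilon$ for all $j\ge i$, then*

$$\min\beta(x,-2\varepsilon)\le q_k(x)\le\max\beta(x,2\varepsilon)\qquad\text{for }k\ge i+\lambda M/\varepsilon.$$

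LEMMA 3.6. *Assume that $kg_k/\lambda\to\psi\in\mathcal P$ uniformly. Then, for any bounded initial value,*

$$\pi_k(X(\sigma,-\lambda\xi/k))\to P(\xi,\psi(\sigma))\quad\text{for all }\sigma,\xi.$$

*Moreover, $kq_k/\lambda\to b\psi+F(\psi)\rho$ weakly as measures, and $kSq_k/\lambda\to\mathcal N(\psi)$ uniformly.*

*Proof of Theorem 3.2. Step 1: the limit problem.* Fix $\mu<\mu'<\mu''<1$ and put $\psi_*=\sum_{n\ge0}(T/\mu')^n1$. Then $\psi_*\ge1$ and $T\psi_*\le\mu'\psi_*$. By (2.7), for all large $M$,

$$\mathcal N(M\psi_*)\le\mu''M\psi_*.\tag{3.7}$$

On the other hand, $\mathcal N(\psi)\ge w_*\equiv\frac12S\rho$ for every nonnegative $\psi\in\mathcal P$. Thus $\mathcal N^n(w_*)$ increases and $\mathcal N^n(M\psi_*)$ decreases. By compactness, they converge uniformly to fixed points $\underline w\le\overline w$. These belong to $H^1_0(\Omega)$, since a bounded density on $\Gamma$ defines an element of $H^{-1}(\Omega)$.

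As in [3], the symmetry of $S$ gives

$$\int_\Gamma\big(\underline w\,F(\overline w)-\overline w\,F(\underline w)\big)\,d\rho=0.$$

Since $F(w)/w$ is strictly decreasing, $\underline w=\overline w$ on $\Gamma$. The difference $\overline w-\underline w$ is then a fixed point of $T$, so it vanishes. Any positive solution lies between $w_*$ and some $M\psi_*$, and (i) follows.

*Step 2: a first upper bound.* Assume that $v_k\to0$ uniformly. Let $q_k$ be the response to $g_k=\lambda M\psi_*/k$, starting from $q_1=B_1$, where $B_k=\max\beta(x,g_k)$. The step (3.3) with input $g_k$ leaves $B_k$ fixed, and $B_k\ge B_{k+1}$. By induction, $q_k\ge B_k$ for all $k$.

By Lemma 3.6 and (3.7), there is $K$ such that $Sq_k\le g_k$ for $k\ge K$. By Lemma 3.5, applied to $e_k$, there is $i$ such that

$$e_i\le\max\beta(x,\lambda M/K)\le q_K.$$

If $e_{i+n}\le q_{K+n}$, then $v_{i+n}\le Sq_{K+n}\le g_{K+n}$, and hence $e_{i+n+1}\le q_{K+n+1}$. These inequalities therefore hold for all $n$, and $kv_k/\lambda\le M\psi_*+o(1)$ uniformly.

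The same induction shows that the iterates starting from $p_0=p+q_K$ approach $u$ from above.

*Step 3: improving the bound.* Call $\psi\in\mathcal P$ an *upper bound* if $kv_k/\lambda\le\psi+o(1)$ uniformly. In that case the input $g_k=\max(v_k,\lambda\psi/k)$ satisfies the hypothesis of Lemma 3.6, and its response starting from $e_1$ dominates $e_k$. So $\mathcal N(\psi)$ is again an upper bound. By Step 2, every $\mathcal N^n(M\psi_*)$ is an upper bound, and so is their uniform limit $w$.

The change of $(u,p,\zeta,h(x,s))$ into $(-u,-p,-\zeta,-h(x,-s)-1)$ preserves the form of (1.1) and (2.1), and it preserves $b$, $\rho$ and $w$. Hence also $kv_k/\lambda\ge-w+o(1)$.

The $L^1$ estimate in (ii) follows from (3.9) below, which holds for the response to any input that is $O(1/k)$.

*Step 4: a first lower bound.* Assume that $e_j\ge0$ and that $e_j$ is not zero a.e. Then $e_k\ge0$ for $k\ge j$, and $v_j>0$ in $\Omega$. By (3.4),

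$$e_{k+1}\ge\min\{1,\ e_k+(f+v_k)/\lambda\}\quad\text{on }\{f\le0\}.\tag{3.8}$$

Thus, for some $\kappa\in(0,1)$, one has $e_{j+1}\ge\kappa$ on $\{-\kappa\le f\le0\}$. On this set, (3.8) gives $e_k\ge\kappa-k|f|/\lambda$ for all $k>j$. For large $k$ it follows that $e_k\ge\kappa/2$ on $\{-\kappa\lambda/2k\le f\le0\}$. By Lemma 2.5,

$$kv_k/\lambda\ge\tfrac14\kappa^2S\rho+o(1)\quad\text{uniformly}.$$

This step has not used $\mu<1$.

*Step 5: conclusion.* Arguing as in Step 3 with $g_k=\min(v_k,\lambda\psi/k)$, one sees that $\mathcal N$ maps lower bounds belonging to $\mathcal P$ to lower bounds. Since $\mathcal N(\frac14\kappa^2S\rho)\ge w_*$, all the functions $\mathcal N^n(w_*)$ are lower bounds, and so is $w$. Therefore $kv_k/\lambda\to w$ uniformly.

Lemma 3.6, with $g_k=v_k$, now gives the two statements on $p_k$. Finally,

$$\int_\Omega|\nabla(kv_k/\lambda)|^2dx=\int_\Omega\frac{kv_k}\lambda\,\frac{ke_k}\lambda\,dx\ \to\ \int_\Omega bw^2dx+\int_\Gamma wF(w)\,d\rho=\int_\Omega|\nabla w|^2dx,$$

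so the convergence is strong in $H^1_0(\Omega)$. Approach from below is handled by the symmetry of Step 3. $\square$

*Proof of Lemma 3.5.* Put $B=\max\beta(x,2\varepsilon)$, so that $0\le B\le1+2L\varepsilon$. If $q_{j+1}>B$, then $y_j>2\varepsilon$, and therefore $q_{j+1}<q_j-\varepsilon/\lambda$. Thus

$$q_{j+1}\le\max\{B,\ q_j-\varepsilon/\lambda\}.$$

This gives both upper bounds. The lower bounds are symmetric. $\square$

*Proof of Lemma 3.6.* Apply Lemma 3.5 with $i=\lfloor k/2\rfloor$ and $\varepsilon$ a large multiple of $1/k$. For large $k$ one finds

$$|q_k|\le C/k\ \text{ outside }\Lambda_k=\{|f|\le C/k\},\qquad-C/k\le\pi_k\le1+C/k\ \text{ in }\Omega.\tag{3.9}$$

We first look outside the layer. Let $x\notin\Gamma$ be a point where (H.3) holds. By (3.9), $y_k=O(1/k)$ at $x$, so that $q_{k+1}=by_k+o(1/k)$. The bounded sequence $r_k=kq_k(x)/\lambda$ thus satisfies

$$(1+\lambda b)\,r_{k+1}=b\psi+\lambda b\,r_k+o(1),$$

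whence $r_k\to b(x)\psi(x)$. By dominated convergence, $(k/\lambda)\,q_k1_{\Omega\setminus\Lambda_k}\to b\psi$ in $L^r(\Omega)$ for every finite $r$.

We now look inside the layer. Fix $\sigma$ and $\xi$, put $\omega=\psi(\sigma)>0$, and evaluate all functions at $X(\sigma,-\lambda\xi/k)$. For fixed $\tau_0\in(0,1)$ and $\tau_0k\le j\le k$, one has $d_j=(\omega+o(1))/j-\xi/k$. Hence, uniformly for $\tau\in[\tau_0,1]$,

$$\sum_{\tau k\le j<k}d_j\ \to\ I(\tau)\equiv\omega\log(1/\tau)-\xi(1-\tau).$$

Set $\tau_*=\omega/\xi$ if $\xi>\omega$, and $\tau_*=1$ otherwise. The function $I$ decreases on $(0,\tau_*]$ from $+\infty$ to $-D(\xi,\omega)$, and it increases on $[\tau_*,1]$ up to $I(1)=0$. Choose $\tau_0<\tau_*$ with $I(\tau_0)\ge1$.

Iterate the first inequality in (3.4) from $j=\lceil\tau_0k\rceil$ to $k$. Since $f=O(1/k)$, (3.9) gives

$$\liminf\pi_k\ge\min\Big\{I(\tau_0),\ 1+\min_{[\tau_0,1]}I\Big\}=1-D(\xi,\omega).$$

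Also $\liminf\pi_k\ge0$, by (3.9). Iterating the second inequality in (3.4) from $j=\lfloor\tau_*k\rfloor$ gives

$$\limsup\pi_k\le\max\Big\{1+I(\tau_*),\ \max_{[\tau_*,1]}I\Big\}=\big(1-D(\xi,\omega)\big)_+.$$

So $\pi_k\to P(\xi,\omega)$. Consequently $q_k$ tends to $0$ for $\xi<0$ and to $P(\xi,\omega)$ for $\xi>0$. It remains to apply Lemma 2.5 to $q_k1_{\Lambda_k}$, with $\varepsilon_k=\lambda/k$ and $\eta_k=0$. $\square$

Theorem 3.2 yields two ways of removing the leading error. For iterates approaching $u$ from one side,

$$2u_{2k}-u_k=u+o(1/k).$$

Also, the mean of an upper and a lower sequence converging to $u$, computed with the same $\lambda$, equals $u+o(1/k)$ whatever their starting points.

For the Heaviside nonlinearity, the $L^1$ estimate in (ii) is also sharp for unordered iterates, unless they are exact on $\Gamma$ at every step.

PROPOSITION 3.10. *Let $h=0$ and let $u$ be regular. If $v_j(\sigma_0)\ne0$ for some $j\ge1$ and $\sigma_0\in\Gamma$, then $\liminf k|p_k-p|_{L^1}>0$.*

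*Proof.* Put $D_k=p_k(X(\sigma,t))-p_k(X(\sigma,-t))$. By (1.3), there is $\kappa\in(0,1)$ such that $D_{j+1}\le1-\kappa$ for $\sigma$ near $\sigma_0$ and $0<t<\kappa$. The functions $u_{k+1}-\zeta$ are uniformly Lipschitz, so $D_{k+1}\le\max\{0,D_k+Ct\}$. The sum of the values of $|p_k-p|$ at the two points is therefore $1-D_k\ge\kappa-Ckt$. Now integrate over $\sigma$ near $\sigma_0$ and $0<t<\kappa/Ck$. $\square$

**4. The Neutral Case.** In this section $h=0$ and $u$ is regular. The iteration is (1.3), and $T\psi=S(\psi\rho)$ depends only on the restriction of $\psi$ to $\Gamma$.

On $C(\Gamma)$, the operator $T$ is compact and has a positive symmetric kernel. By the Jentzsch–Krein–Rutman theorem, $\mu$ is a simple eigenvalue with a positive eigenfunction $\varphi$. By the Fredholm alternative, the range of $\mu-T$ consists of the functions orthogonal to $\varphi$ in $L^2(\rho)$. We extend $\varphi$ to $\overline\Omega$ as $T\varphi/\mu$ and normalize it by

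$$\int_\Gamma\varphi^{3/2}d\rho=\int_\Gamma\varphi\,d\rho.\tag{4.1}$$

We often use the following fact. If $Z$ is small in $C^1(\overline\Omega)$, then $f+Z$ is increasing in $t$ in the tube, and it has the sign of $f$ outside the tube.

For small $\eta\in C(\Gamma)$, let $p^\eta$ equal $1_{\{t\ge-\eta(\sigma)\}}$ in the tube and $p$ elsewhere. Set

$$U^\eta=S(p^\eta-p),\qquad R(\eta)(\sigma)=U^\eta\big(X(\sigma,-\eta(\sigma))\big).$$

Then $U^\eta\to0$ in $C^1(\overline\Omega)$ as $\eta\to0$. With $\eta_\tau=\eta'+\tau(\eta-\eta')$, (2.3) gives

$$(U^\eta-U^{\eta'})(x)=\int_0^1\!\!\int_\Gamma G\big(x,X(\sigma,-\eta_\tau)\big)\,J(\sigma,-\eta_\tau)\,(\eta-\eta')\,d\rho\,d\tau.$$

By (2.4), as $\eta,\eta'\to0$,

$$U^\eta-U^{\eta'}=T(\eta-\eta')+o(|\eta-\eta'|_\infty)\quad\text{uniformly in }\overline\Omega.\tag{4.2}$$

Evaluate (4.2) at $X(\sigma,-\eta(\sigma))$. Using (2.4) again and the smallness of $\nabla U^{\eta'}$, we obtain

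$$R(\eta)-R(\eta')=T(\eta-\eta')+o(|\eta-\eta'|_\infty)\quad\text{in }C(\Gamma).\tag{4.3}$$

In other words, $R$ is strictly differentiable at $0$ with derivative $T$.

Suppose that $\mu=1$, and consider the Lyapunov–Schmidt system

$$\eta-R(\eta)=c,\qquad\int_\Gamma\eta\varphi\,d\rho=s\int_\Gamma\varphi^2d\rho,\tag{4.4}$$

with unknowns $(\eta,c)\in C(\Gamma)\times\mathbf R$. Its linearization at $0$ is invertible. By the inverse function theorem for strictly differentiable maps, it has a unique small solution $(\eta(s),c(s))$ for each small $s$. This solution vanishes at $s=0$ and satisfies, as $s,s'\to0$,

$$\eta(s)-\eta(s')=(s-s')(\varphi+o(1)),\qquad c(s)-c(s')=o(|s-s'|).\tag{4.5}$$

The function $u+U^{\eta(s)}=u+s\varphi+o(s)$ solves (1.1) with threshold $\zeta-c(s)$. So $c$ describes the bifurcation diagram through $u$.

THEOREM 4.6. *Let $h=0$, and assume that the iterates approach a regular solution $u$ from above. Then $\mu\le1$.*

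*If $\mu=1$, then $c(s)>0$ for small $s>0$. Let $z$ solve* (1.7) *with a small positive initial value. For every $\varepsilon\in(0,1)$ and all large $k$,*

$$z\big((1+\varepsilon)k\big)(\varphi-\varepsilon)\le u_k-u\le z\big((1-\varepsilon)k\big)(\varphi+\varepsilon)\quad\text{in }\Omega.$$

*In particular, if $c(s)\sim as^n$ as $s\downarrow0$, with $a>0$ and $n>1$, then*

$$k^{1/(2n-1)}(u_k-u)\to\Big(\frac{8\lambda}{9(2n-1)a^2}\Big)^{1/(2n-1)}\varphi\quad\text{uniformly}.$$

*Proof. Step 1: the sign conditions.* By Step 4 in Section 3, there are $\kappa>0$ and $k_1$ such that $v_k\ge2\kappa/k$ in a neighborhood of $\Gamma$ for $k\ge k_1$. Choose $i$ large, with $\sum_{k_1\le k<i}\kappa/(\lambda k)\ge1$. Then (3.8) shows that $p_i=1$ on $\{f\ge-\kappa/i\}$. Consequently,

$$p_i\ge p^\eta\quad\text{for all sufficiently small }\eta.\tag{4.7}$$

Suppose that $R(\eta)\ge\eta$ for one such $\eta>0$. Then $f+U^\eta\ge0$ wherever $p^\eta=1$, so a step of (1.3) does not decrease $p^\eta$. It follows that $p_k\ge p^\eta$ for all $k\ge i$, which contradicts $u_k\to u$.

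If $\mu>1$, then by (4.3) $\eta=s\varphi$ has this property for small $s>0$. If $\mu=1$ and $c(s)\le0$ for a small $s>0$, then $\eta(s)$ has it. Both cases are thus excluded.

From now on $\mu=1$. Since $c$ is Lipschitz and $c(0)=0$, the solution $z$ is positive and decreases to $0$.

*Step 2: a moving layer.* Fix $\theta>0$ with $\theta\ne1$, and put $s_k=z(\theta k)$ and $c_k=c(s_k)$. By (4.5), $c_k=o(s_k)$, and the derivative of $1/c(z(\cdot))$ tends to zero. Hence $kc_k\to\infty$ and, for each fixed $C$,

$$c_j/c_k\to1\quad\text{uniformly for }|j-k|\le C/c_k.\tag{4.8}$$

Thanks to (4.1), there is $\chi\in C(\Gamma)$ with $\chi-T\chi=T\sqrt\varphi-1$. Set

$$\eta_k=\eta(s_k)+\sqrt\theta\,c_k\chi.$$

By (4.5) and (4.8),

$$\eta_k-\eta_{k+1}=\frac{9\theta}{8\lambda}\,c_k^2\,(\varphi+o(1)).\tag{4.9}$$

So $\eta_k$ is positive and decreasing for $k\ge K_0$, say. Define $\hat p_k=p$ outside the tube and

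$$\hat p_k=\Big(1-\frac1\lambda\sum_{K_0\le j<k}\big(-t-\eta_j(\sigma)\big)_+\Big)_+$$

inside it. Because $\eta_j$ decreases, one has in the tube

$$\hat p_{k+1}=\Pi\big(\hat p_k+(t+\eta_k)/\lambda\big),\tag{4.10}$$

and $\hat p_k=1$ for $t\ge-\eta_k$.

At $t=-\eta_k-c_k\xi$ with $\xi>0$, the terms of the sum are $(c_k\xi-(\eta_j-\eta_k))_+$. By (4.8) and (4.9), only $O(1/c_k)$ of them are nonzero, and

$$\hat p_k\to\Big(1-\frac{4\xi^2}{9\theta\varphi(\sigma)}\Big)_+$$

uniformly in $\sigma$. For large $\xi$ the sum eventually exceeds $\lambda$. Since $\hat p_k$ is monotone in $t$, there is therefore $M>|\sqrt\theta-1|$ such that $\hat p_k=0$ for $t\le-\eta_k-Mc_k$ and $k$ large.

The integral of the limit profile over $\xi>0$ is $\sqrt{\theta\varphi}$. Lemma 2.5 gives

$$Z_k\equiv S(\hat p_k-p)=U^{\eta_k}+c_k\big(\sqrt\theta\,T\sqrt\varphi+o(1)\big).\tag{4.11}$$

*Step 3: $\hat p_k$ is a barrier.* By (4.3) and (4.4),

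$$R(\eta_k)=\eta(s_k)-c_k+\sqrt\theta\,c_kT\chi+o(c_k).$$

Combining this with (4.11) and the equation for $\chi$, we find at $t=-\eta_k(\sigma)$

$$Z_k=\eta_k+\big(\sqrt\theta-1+o(1)\big)c_k.\tag{4.12}$$

Since $Z_k\to0$ in $C^1(\overline\Omega)$, (4.12) holds throughout the layer $|t+\eta_k|\le Mc_k$.

One step of (1.3) maps $\hat p_k$ to $\Pi(\hat p_k+(f+Z_k)/\lambda)$. Let $k$ be large. By (4.10) and (4.12), in the layer this image is at most $\hat p_{k+1}$ if $\theta<1$, and at least $\hat p_{k+1}$ if $\theta>1$.

On one side of the layer, $f+Z_k>0$ and $\hat p_k=\hat p_{k+1}=1$. On the other side, $f+Z_k<0$ and $\hat p_k=\hat p_{k+1}=0$. So the image equals $\hat p_{k+1}$ outside the layer. Thus, for large $k$, $\{\hat p_k\}$ is a supersolution of (1.3) if $\theta<1$ and a subsolution if $\theta>1$.

*Step 4: comparison.* Take $\theta=1-\varepsilon/2$ and fix a large $K$. Since $\hat p_K\ge p^{\eta_K}$ and $\eta_K>0$, Lemma 3.5 gives $p_{i'}\le\hat p_K$ for some $i'$. Hence $p_{i'+n}\le\hat p_{K+n}$ for all $n$.

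Next take $\theta=1+\varepsilon/2$. By (4.7), $\hat p_K\le p_i$ for large $K$. Hence $p_{i+n}\ge\hat p_{K+n}$ for all $n$.

In both cases $Z_k=s_k(\varphi+o(1))$ uniformly, by (4.2) and (4.11). The fixed shifts of the index are absorbed in passing from $\theta$ to $1\mp\varepsilon$. Where $\varphi\le\varepsilon$, the lower estimate follows from $u_k\ge u$. This proves the two-sided estimate. The last assertion follows by integrating (1.7) and letting $\varepsilon\to0$. $\square$

**5. Applications (I): A Planar Vortex Problem with Prescribed Speed.** Let $N=2$ and $\zeta\in C^2(\overline\Omega)$, with $m=\min\zeta>0$. For $W>0$ we consider

$$-\Delta u\in H(u-W\zeta)\ \text{ in }\Omega,\qquad u=0\ \text{ on }\partial\Omega.\tag{5.1}$$

This is the equation of [7, Section 6], except that the speed $W$ is prescribed instead of the energy, and $\zeta$ may not vanish on $\partial\Omega$.

Start (1.3), with threshold $W\zeta$, from $p_0=1$. Then $p_k$ decreases to a fixed point $p_W$, and $u_k\to u_W=Sp_W$ uniformly.

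Call $q$ a *subsolution* if $0\le q\le1$ and $q=0$ wherever $Sq<W\zeta$. A step of (1.3) does not decrease a subsolution, so $p_W$ is the largest one. Hence $u_W$ is the maximal solution of (5.1), and it is nonincreasing in $W$. The indicator of $E_W=\{u_W\ge W\zeta\}$ dominates $p_W$, so it is a subsolution and equals $p_W$ a.e.

THEOREM 5.2. *For almost every $W>0$, one of the following holds.*

(i) *$u_W=0$, and the iteration reaches it in finitely many steps.*

(ii) *$u_W$ is regular and strictly stable. Consequently, for every $\lambda>0$, the iterates starting from $p_0=1$ satisfy* (1.4), *with $w$ given by* (1.5) *for $b=0$ and the threshold $W\zeta$.*

For harmonic $\zeta$, the regularity of planar free boundaries of this type goes back to R. Monneau and G. S. Weiss [12]; see also [5], [9]. The logarithmic divergence in Step 1 below is borrowed from [12], [5]. We give a direct proof because we need general $\zeta$ and strict stability.

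*Proof.* If $u_W=0$, the increments $(u_{k+1}-W\zeta)/\lambda$ are eventually below $-Wm/2\lambda$, and (i) follows.

Otherwise, put $f=u_W-W\zeta$. It is negative on $\partial\Omega$, so $\Gamma$ is a nonempty subset of $\Omega$. We may assume that the monotone function $W\mapsto|E_W|$ is differentiable at $W$. Then, for small $\varepsilon>0$,

$$\{|f|<m\varepsilon\}\subset E_{W-\varepsilon}\setminus E_{W+\varepsilon},\qquad|E_{W-\varepsilon}\setminus E_{W+\varepsilon}|\le C_0\varepsilon.\tag{5.3}$$

We first suppose that $f(x_0)=0$ and $\nabla f(x_0)=0$, and reach a contradiction in two complementary cases.

*Step 1: every small circle about $x_0$ meets $\Gamma$.* Since $\Delta f$ is bounded, $|\nabla f|\le Cr\log(1/r)$ on the circle of radius $r$. For $\sqrt\varepsilon\le r\le r_0$, this circle therefore contains an arc of length $\varepsilon/(C'r\log(1/r))$ on which $|f|<m\varepsilon$. The integral of $1/(r\log(1/r))$ diverges at $0$, which contradicts (5.3).

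*Step 2: $f$ does not vanish on the circles of radii $r_n\to0$ about $x_0$.* The functions $f_n(y)=r_n^{-2}f(x_0+r_ny)$ have uniformly bounded Laplacians, vanish at $0$, and have one sign on the unit circle. Apply Harnack's inequality to their harmonic parts. Along a subsequence, $f_n\to f_0$ uniformly on $\{|y|\le\frac12\}$, with $f_0(0)=0$.

Fix $\tau>0$, put $\varepsilon=\tau r_n^2$, and let $B_n$ be the disc of center $x_0$ and radius $r_n/2$. We claim that $B_n\subset E_{W-\varepsilon}$ for large $n$. This is clear if $f_0\ge0$.

If not, there is a closed disc $B'\subset\{|y|<\frac12\}$ on which $-\tau m<f_0<0$. Then $x_0+r_nB'\subset E_{W-\varepsilon}\setminus E_W$ for large $n$. By the logarithmic singularity of $G$,

$$u_{W-\varepsilon}-u_W\ge\kappa\,r_n^2\log(1/r_n)\quad\text{on }B_n,$$

with $\kappa>0$ independent of $n$. Since $|f|\le Cr_n^2$ on $B_n$, the claim follows.

The same argument with the signs reversed gives $B_n\cap E_{W+\varepsilon}=\varnothing$ for large $n$. By (5.3), $\pi/4\le C_0\tau$, which is false for small $\tau$. Thus $u_W$ is regular.

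*Step 3: strict stability.* We use the notation of Section 4. By (5.3), $u_{W-\varepsilon}\to u_W$ in $C^1(\overline\Omega)$. Hence $p_{W-\varepsilon}=p^\eta$ for a positive $\eta=\eta_\varepsilon\in C(\Gamma)$, which tends to $0$ and satisfies

$$\eta=R(\eta)+\varepsilon\,\zeta(X(\cdot,-\eta)),\qquad\int_\Gamma\eta\,d\rho\le C\varepsilon.$$

By (4.3),

$$\eta=T\eta+\varepsilon\zeta+o(|\eta|_\infty+\varepsilon).$$

The kernel of $T$ is logarithmic, so $|T\eta|_\infty\le C|\eta|_{L^2(\rho)}\le C(\varepsilon|\eta|_\infty)^{1/2}$. It follows that $|\eta|_\infty\le C\varepsilon$. Integrating the last display against $\varphi\,d\rho$, we obtain

$$(1-\mu)\int_\Gamma\eta\varphi\,d\rho=\varepsilon\int_\Gamma\zeta\varphi\,d\rho+o(\varepsilon)>0.$$

Therefore $\mu<1$, and Theorem 3.2 applies. $\square$

**6. Applications (II): The Constants in a Disc.** Let $\Omega$ be the unit disc, and take $\zeta=1$ and $p_0=1$ in (5.1). The maximal solution is radial and nonincreasing in $|x|$.

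The potential of the disc $\{|x|^2\le A\}$ takes the value $\frac14A\log(1/A)$ on its boundary. So $u_W=0$ for $W>1/(4\mathrm e)$. For $W\le1/(4\mathrm e)$, one has $E_W=\{|x|^2\le A\}$, where $A$ is the largest root of $A\log(1/A)=4W$. The measure $\rho$ is uniform, with total mass $4\pi$. Hence

$$\mu=\log(1/A),\qquad\varphi(x)=\min\{1,\ \log|x|^2/\log A\}.$$

For comparison, the unregularized iteration $p_{k+1}=1_{\{u_{k+1}\ge W\}}$ produces the discs $\{|x|^2\le A_k\}$, with

$$A_{k+1}=A_k+A_k\log(1/A_k)-4W.\tag{6.1}$$

Suppose first that $W<1/(4\mathrm e)$, so that $\mu<1$. Then (6.1) converges geometrically, with ratio $\mu$. For $\lambda>0$, Theorem 3.2 gives $w=w_0\varphi$ with $w_0=\mu F(w_0)$. Substituting $y=w_0\omega$ in (1.6), we find

$$\frac k\lambda(u_k-u)\to\frac{2}{\mu\omega^2}\,\varphi,\qquad\text{where }\omega>0\text{ solves }\ \frac{2(\omega-\log(1+\omega))}{\omega^2}=\mu.$$

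For instance, $\mu=2(1-\log2)$ gives $w_0=1/(1-\log2)$.

Suppose now that $W=1/(4\mathrm e)$, so that $A=1/\mathrm e$ and $\mu=1$. The curve (4.4) consists of the discs $\{|x|^2\le A'\}$, with

$$s\sim\tfrac14(A'-A),\qquad c=W-\tfrac14A'\log(1/A')\sim2\mathrm e\,s^2.$$

Here (6.1) gives $A_k-A\sim2/(\mathrm ek)$, so the unregularized iterates satisfy $k(u_k-u)\to\varphi/(2\mathrm e)$. For every $\lambda>0$, Theorem 4.6 gives instead

$$k^{1/3}(u_k-u)\to\frac13\Big(\frac{2\lambda}{\mathrm e^2}\Big)^{1/3}\varphi.$$
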